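# On Factor Models with Missing Values and Too Many Factors: Overlap, EM Estimation, and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares and EM estimation of approximate factor models when the missing pattern is general and only an upper bound $R$ on the number of factors is known. The key quantity is the *overlap*: the smallest share of the loadings carried by the series that are observed jointly in any $R+1$ periods. We prove that it is the best constant in an inequality that bounds the error in the factor space by the error on the observed cells, for all fits with $R$ factors. When the overlap is bounded away from zero and the errors are sub-Gaussian, possibly dependent, every fit that is as good as the truth estimates the factor space at the complete-panel rate. No constraint on the fit is needed, and entry and exit dates may depend on the errors at a logarithmic cost. We construct an initial value, computable in polynomial time for fixed $R$, from which every EM iterate attains this rate. Under further conditions we obtain valid inference in factor-augmented regressions, the oracle expansion of the factors in all but a vanishing share of periods under random missing, consistent selection of the number of factors, and imputation at the complete-panel rate.

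**JEL Classification:** C23, C38, C55

**Key Words:** Attrition; EM algorithm; Factor models; Matrix completion; Over-specification; Unbalanced panel

## 1 Introduction

Stock and Watson (2002) proposed to estimate factors from an unbalanced panel by least squares on the observed cells, computed by the EM algorithm. Su, Miao and Jin (2019, SMJ hereafter) supplied an asymptotic theory for this procedure. They assume that cells are missing independently with a common probability, that the factors are strong, and that the fitted number of factors is correct. Yet their cross validation method runs EM with the largest candidate number of factors, and they leave other missing patterns as an open direction.

Later work has largely treated these two issues separately. Bai and Ng (2021) and Cahan, Bai and Ng (2023) use fully observed blocks, and Xiong and Pelger (2023) use pairwise covariances. The closest paper is Su and Wang (2025), who derive limit distributions for least squares with a correctly specified number of factors under a wide range of patterns. Zeng, Zeng and Zhu (2026) estimate the number of factors when data are missing completely at random. For complete panels, over-specification is studied by Bai and Ng (2002), Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao, Tong, Wang and Xiu (2026). Choi, Kwon and Liao (2025) allow both missing values and an over-specified rank, but their estimator requires prespecified weights.

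The two issues interact. With one superfluous factor, a fit can place any number in a missing cell without changing its loss. The restricted strong convexity inequalities of matrix completion therefore apply only to matrices that are not spiky (Negahban and Wainwright (2012)), and the deterministic theory of Chatterjee (2020) assumes bounded entries. Least squares and EM impose neither restriction. Moreover, the least squares problem is NP-hard and may have no solution (Gillis and Glineur (2011)).

In this paper we show that the estimated *factor space* needs no such restriction. Let $C$ be the common component, $G$ the matrix of observation indicators, and $P_{\hat F}$ the projection on the estimated factors. For every missing pattern and every fit $\hat F\hat\Lambda'$ with at most $R$ factors,

$$\kappa\,\|(I-P_{\hat F})C\|^2\le\|G\circ(\hat F\hat\Lambda'-C)\|^2. \tag{1.1}$$

Here $\kappa$ is the overlap, defined in Section 2.2, and it cannot be replaced by a larger constant. For fixed $R$, $\kappa$ bounded away from zero and sub-Gaussian errors, we obtain three sets of results.

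First, all fits with small loss attain the rate of Bai and Ng (2002) for the factor space. The errors may be heteroskedastic and dependent in both dimensions. At a logarithmic cost, series may enter and leave the panel in response to their own idiosyncratic shocks.

Second, a fit with small loss can be found in polynomial time, and all EM iterates started from it keep the rate. This requires no incoherence, eigenvalue gap, or model for the missing mechanism.

Third, we give results on inference, on the number of factors and on imputation. Their additional assumptions are stated in Sections 2.5 and 3.

Several ingredients come from earlier work. Minors and Plücker coordinates have been used to study exact completion at a known rank by Király, Theran and Tomioka (2015), Pimentel-Alarcón, Boston and Nowak (2016) and Tsakiris (2023). Jacobs (2001) and Srivastava and Pimentel-Alarcón (2022) assemble a subspace from local null vectors. Our noise bound combines Dudley's (1978) packing argument with Warren's (1968) theorem, which Srebro, Alon and Jaakkola (2005) applied to low-rank matrices. To our knowledge, inequality (1.1), the algorithm built on it and their consequences for over-specified EM are new.

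Section 2 treats identification, estimation and inference. Section 3 treats the number of factors and imputation, and Section 4 concludes. Appendices A and B contain the proofs.

NOTATION. We write $\|A\|$, $\|A\|_{\rm sp}$ and $\|A\|_*$ for the Frobenius, spectral and nuclear norms, $\langle A,B\rangle=\mathrm{tr}(A'B)$, and $\circ$ for the entrywise product. The column space of $A$ is $\mathrm{col}(A)$, the projection on it is $P_A$, and $Q_A=I-P_A$. The smallest eigenvalue is $\mu_{\min}$, and $\mathbf 1$ is a matrix of ones. Let $[T]=\{1,\dots,T\}$ and $n=N+T$. In asymptotic statements $R$ and the noise level $\sigma$ are fixed.

## 2 Over-Specified Factor Models with Missing Values

### 2.1 EM estimation

Consider the $T\times N$ panel

$$X=C+\varepsilon,\qquad C=F\Lambda',$$

where $\Lambda$ is $N\times R_0$ and has rank $R_0\ge1$. We condition on $F$ and $\Lambda$ throughout. The $(t,i)$ entry of $G$ is $g_{it}$, which equals one if $X_{it}$ is observed and zero otherwise. Let $\Omega_i=\{t:g_{it}=1\}$. The working number of factors satisfies $R_0\le R<\min(N,T)$, and $\theta$ denotes the $R_0$th singular value of $C$.

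The least squares criterion is $V(M)=\|G\circ(X-M)\|^2$. Given $M^{(\ell-1)}$ of rank at most $R$, the EM algorithm forms

$$\hat X^{(\ell)}=G\circ X+(\mathbf 1-G)\circ M^{(\ell-1)}$$

and takes its $R$ leading principal components, $M^{(\ell)}=\hat F^{(\ell)}\hat\Lambda^{(\ell)\prime}$. Since $\|\hat X^{(\ell)}-M^{(\ell)}\|\le\|\hat X^{(\ell)}-M^{(\ell-1)}\|$,

$$V(M^{(\ell)})+\|(\mathbf 1-G)\circ(M^{(\ell)}-M^{(\ell-1)})\|^2\le V(M^{(\ell-1)}). \tag{2.1}$$

For $\tau\ge0$, we call $M=\hat F\hat\Lambda'$ a **$\tau$-fit** if $\hat F$ has at most $R$ columns and $V(M)\le V(C)+\tau$. Every least squares solution is a $0$-fit. By (2.1), all EM iterates started from a $\tau$-fit are $\tau$-fits, whether or not they converge or stay bounded.

Given $\hat F$, the *least squares loadings* are obtained by regressing each series on $\hat F$ over its observed periods. If that regression has several solutions, any of them may be used.

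### 2.2 Overlap and identification

Let $\bar\Lambda=\Lambda(\Lambda'\Lambda)^{-1/2}$ have rows $\bar\lambda_i'$, so that $\sum_i\bar\lambda_i\bar\lambda_i'=I$. The overlap of order $r$ is

$$\kappa_r=\min_{J\subset[T],\ |J|=r}\ \mu_{\min}\Big(\sum_{i:\,J\subset\Omega_i}\bar\lambda_i\bar\lambda_i'\Big).$$

It lies in $[0,1]$, is nonincreasing in $r$, and is unaffected by the scale of the loadings. We write $\kappa=\kappa_{R+1}$.

**Theorem 2.1** *Fix $G$ and $\Lambda$.*

*(i) For every $F$, every $0\le r\le R$ and every $M=\hat F\hat\Lambda'$ with $\mathrm{rank}(\hat F)\le r$,*

$$\kappa_{r+1}\|Q_{\hat F}C\|^2\le\|G\circ(M-C)\|^2.$$

*(ii) For $r=R$, equality holds for some $F$ of rank $R_0$ and some $(\hat F,\hat\Lambda)$ with $Q_{\hat F}C\ne0$.*

*Consequently, $\kappa>0$ if and only if, for every $F$, each $R$-factor model that reproduces the observed cells of $C$ has factors that span those in $F$.*

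For a set $B$ of series, write $\kappa(B)=\mu_{\min}(\sum_{i\in B}\bar\lambda_i\bar\lambda_i')$.

**Example 1 (Complete series)** If the series in $B$ are complete, then $\kappa\ge\kappa(B)$ whatever happens to the others. This covers block missing, staggered adoption, and quarterly stock variables in a monthly panel. In this case part (i) is elementary.

**Example 2 (No complete series)** Suppose the sets $\Omega_i$, $i\in B$, are independent, and each contains any given $R+1$ periods with probability at least $\pi$. The matrix Chernoff bound (Tropp (2012)) and a union bound give

$$P\big(\kappa<\pi\kappa(B)/2\big)\le R_0T^{R+1}\exp\Big(-\frac{\pi\kappa(B)}{8\max_i\|\bar\lambda_i\|^2}\Big). \tag{2.2}$$

The observation probabilities may be unknown and may depend on the factors and loadings. Gaps may come in spells, and the series outside $B$ are unrestricted. The design of SMJ, with observation probability $q$, has $B=[N]$ and $\pi=q^{R+1}$.

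**Example 3 (Order $R$ is not enough)** Split the periods and the series into $R+1$ equal groups, and let series group $k$ be missing exactly in period group $k$. Let $C=\mathbf 1$. Then $\kappa_R=1/(R+1)$ and $\kappa_{R+1}=0$. Putting $-R$ in every missing cell gives a matrix with $R$ strong factors, all orthogonal to the true one. The two models generate the same data and together span $R+1$ dimensions. No estimator with $R$ columns can approximate both factor spaces.

### 2.3 Convergence rate of the factor space

The errors enter our bounds only through

$$\xi=\sup\{\langle\varepsilon,G\circ\Delta\rangle:\ \mathrm{rank}(\Delta)\le2R,\ \|G\circ\Delta\|\le1\}.$$

**Assumption A.1** There is a family $\mathcal G$ of missing patterns, possibly random, such that (i) $G\in\mathcal G$ almost surely, and (ii) $E[\exp\langle A,\varepsilon\rangle\mid\mathcal G]\le\exp(\sigma^2\|A\|^2/2)$ for every $T\times N$ matrix $A$.

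Part (ii) covers centered Gaussian errors whose $NT\times NT$ covariance matrix has bounded spectral norm. It also covers bounded linear filters of independent sub-Gaussian innovations. If $G$ is independent of $\varepsilon$, we take $\mathcal G=\{G\}$.

The choice of $G$ within $\mathcal G$ may depend on the errors in any way. For instance, start from an exogenous pattern and delete an initial and a final segment of each series, with dates chosen after seeing $X$. Then $\log|\mathcal G|\le2N\log(T+1)$. This covers firms that are delisted after bad idiosyncratic shocks.

**Theorem 2.2** *(i) If $\kappa>0$, every $\tau$-fit satisfies*

$$\|Q_{\hat F}C\|\le\frac{2\xi+\sqrt\tau}{\sqrt\kappa}.$$

*(ii) Under Assumption A.1, there is an absolute constant $K$ such that, for each $x>0$, with probability at least $1-2e^{-x}$,*

$$\xi^2\le K\sigma^2\{R(N+T)+\log|\mathcal G|+x\}.$$

*(iii) If the observed cells form a disjoint union of $b$ submatrices, then $\xi^2\le2Rb\|\varepsilon\|_{\rm sp}^2$, with no assumption on the errors.*

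**Remark 1 (Comparison with complete panels)** We have $\|Q_{\hat F}F\|^2\le\|Q_{\hat F}C\|^2/\mu_{\min}(\Lambda'\Lambda)$. Let Assumption A.1 hold with $\mathcal G=\{G\}$, let $\tau=O_P(n)$, and let $\kappa$ and $\mu_{\min}(\Lambda'\Lambda)/N$ be bounded away from zero. Then

$$T^{-1}\|Q_{\hat F}F\|^2=O_P(N^{-1}+T^{-1})$$

uniformly over all $\tau$-fits. This is the rate in Theorem 1 of Bai and Ng (2002) and Theorem 2.3 of SMJ. Endogenous entry and exit replace $T^{-1}$ on the right by $T^{-1}\log T$.

**Remark 2 (Optimality)** For fixed $R$, $\mathcal G=\{G\}$ and $N=O(T)$, the order $\sigma^2n/\kappa$ cannot be improved in general. Take $R_0=1$, $\lambda_i=1$ and i.i.d. $N(0,\sigma^2)$ errors. Let only $m$ series be observed in the last $T/2$ periods, so that $\kappa=m/N$. Under i.i.d. normal priors with variance tending to infinity, each of these $F_t$ has posterior variance tending to $\sigma^2/m$. Projecting out $R$ directions then shows that every estimator has $\sup_FE\|Q_{\hat F}C\|^2\ge(T/2-R)\sigma^2/\kappa$.

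### 2.4 The initial estimates

It remains to find a $\tau$-fit with small $\tau$. Under general patterns, principal components of the zero-filled panel need not be consistent, and there may be no complete series.

Let $\omega=(\omega_I)$ be a vector indexed by the subsets $I\subset[T]$ of size $R$. Its exterior product with $y\in\mathbb R^T$ is indexed by the sets $J=\{t_0<\dots<t_R\}$:

$$(y\wedge\omega)_J=\sum_{k=0}^R(-1)^ky_{t_k}\,\omega_{J\setminus\{t_k\}}.$$

For $Y=(y_1,\dots,y_N)$, define

$$D(\omega,Y)^2=\sum_{i=1}^N\ \sum_{J\subset\Omega_i,\,|J|=R+1}(y_i\wedge\omega)_J^2.$$

For a unit vector $\omega$, let $\Gamma(\omega)$ be the symmetric $T\times T$ matrix with $y'\Gamma(\omega)y=\|y\|^2-\|y\wedge\omega\|^2$.

If $\omega$ lists the $R\times R$ minors of an orthonormal $T\times R$ matrix $U$, then $\Gamma(\omega)=P_U$. In that case $D(\omega,Y)$ measures how far the observed part of $Y$ is from $\mathrm{col}(U)$. Because $D^2$ is a quadratic form in $\omega$, minimizing it over *all* unit vectors is an eigenvalue problem.

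**Algorithm 1 (The initial estimates)** Choose a penalty $\psi>0$ and a number of rounds $k$. Set $P_0=0$.

1. For $j=1,\dots,k$:

   (a) Let $Y_j$ minimize the convex function $V(Y)+2\psi\|(I-P_{j-1})Y\|_*$.

   (b) Let $\omega_j$ minimize $D(\omega,Y_j)$ subject to $\|\omega\|=1$.

   (c) Let $P_j$ project on $R$ leading eigenvectors of $\Gamma(\omega_j)$.

2. Let $\hat F^{(0)}$ be a basis of $\mathrm{col}(P_k)$, and let $\hat\Lambda^{(0)}$ be the least squares loadings.

Step (a) is the criterion of Mazumder, Hastie and Tibshirani (2010), with the current factors left unpenalized. We use it only to denoise the observed cells.

**Theorem 2.3** *Suppose $\kappa>0$, $\psi\ge2\xi$ and $k\ge\log_2\log_2(4+\|C\|/\psi)$. Put $\delta_*=72(R+1)\sqrt R\,\psi/\kappa$. Then Algorithm 1 returns a $2\delta_*^2$-fit with $\|Q_{\hat F^{(0)}}C\|\le\delta_*$. The EM iterates started from it satisfy*

$$\sup_{\ell\ge0}\|Q_{\hat F^{(\ell)}}C\|\le2\delta_*/\sqrt\kappa.$$

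Take $\psi^2$ of the order of the bound in Theorem 2.2(ii). For fixed $R$ and $\kappa$ bounded away from zero, all iterates then attain the rate of least squares. The noise level need not be known: run the algorithm on a doubling grid of penalties and keep the output with the smallest $V$. That output is a $2\delta_*^2$-fit for every grid value that meets the conditions of the theorem.

Each round solves a semidefinite program and an eigenvalue problem of order $\binom TR$. This takes polynomial time for fixed $R$, but is practical only for small $R$. The next result covers two familiar initial values and gives a check for any other.

**Proposition 2.4** *(i) Suppose the series in $B$ are complete and $\kappa(B)>0$. Their $R$ leading principal components, with least squares loadings, give an $8\xi^2/\kappa(B)$-fit.*

*(ii) Suppose the $g_{it}$ are i.i.d. Bernoulli$(q)$ with $q>0$ fixed, the entries of $C$ are bounded, and Assumption A.1 holds with $\mathcal G=\{G\}$. Let $\tilde q$ be the observed share of cells. The rank-$R$ truncation of $G\circ X/\tilde q$ is a $\tau$-fit with $\tau=O_P(n)$.*

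*(iii) Let $\hat F$ be any matrix with at most $R$ columns, let $\hat\Lambda$ be the least squares loadings, and put $E=G\circ(X-\hat F\hat\Lambda')$. If $\kappa>0$, then*

$$\|E\|_{\rm sp}-3\xi\ \le\ \|Q_{\hat F}C\|\ \le\ \frac{\xi}{\sqrt\kappa}+\frac{\sqrt{R_0}}{\kappa}\|E\|_{\rm sp}.$$

The initial values in (i) and (ii) are those of Stock and Watson (2002) and SMJ. By (iii), when $\kappa$ is bounded away from zero, a bad fixed point of EM must leave a large singular value in the residuals.

### 2.5 Inference

Consider the factor-augmented regression

$$y_t=\beta'z_t+\alpha'F_t+v_t,\qquad z_t=\gamma'F_t+w_t,$$

with fixed coefficients. Let $\hat\beta$ be the coefficient on $z_t$ in the regression of $y_t$ on $(z_t,\hat F_t)$.

**Assumption A.2** The pairs $(w_t,v_t)$ are i.i.d. and independent of $(X,G)$. They have zero means and finite fourth moments, and $E(w_tv_t)=0$. The matrices $\Sigma_w=E(w_tw_t')$ and $\Phi=E(w_tw_t'v_t^2)$ are positive definite.

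**Theorem 2.5** *Suppose Assumption A.2 holds, $\hat F$ comes from a $\tau$-fit computed from the panel, and*

$$\frac{\xi^2+\tau}{\kappa\,\mu_{\min}(\Lambda'\Lambda)}=o_P(\sqrt T). \tag{2.3}$$

*Then $\sqrt T(\hat\beta-\beta)\xrightarrow{d}N(0,\Sigma_w^{-1}\Phi\Sigma_w^{-1})$, and the usual heteroskedasticity-robust variance estimator is consistent.*

This is the limit obtained with observed factors. In the setting of Remark 1, even with endogenous entry and exit, (2.3) follows from $\sqrt T/N\to0$, the condition of Bai and Ng (2006). Liao et al. (2026) prove a result of this kind for complete panels with serially independent errors, under a similar independence condition.

Under random missing we can also describe the estimated factors themselves. Let $\bar F=F(F'F)^{-1/2}$ have rows $\bar F_t'$.

**Assumption A.3** (i) The $g_{it}$ are i.i.d. Bernoulli$(q)$ and independent of $\varepsilon$, with $q\in(0,1]$ fixed. (ii) $N/T$ is bounded away from zero and infinity, and $\theta/\sqrt n\to\infty$. (iii) $\max_i\|\bar\lambda_i\|^2+\max_t\|\bar F_t\|^2=o(n^{-1/2})$.

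**Theorem 2.6** *Suppose Assumption A.3 holds, and Assumption A.1 holds with $\mathcal G=\{G\}$. Start EM at a $\tau$-fit with $\tau=O_P(n)$. Stop at any $\ell$, possibly random, with $V(M^{(\ell-1)})-V(M^{(\ell)})=o_P(n)$. Then there is a random $R\times R_0$ matrix $H$ such that, for every $\eta>0$,*

$$\frac1T\,\#\Big\{t:\Big\|(\Lambda'\Lambda)^{1/2}\big(H'\hat F_t^{(\ell)}-F_t\big)-\frac1q\sum_{i=1}^N\bar\lambda_ig_{it}\varepsilon_{it}\Big\|>\eta\Big\}\xrightarrow{P}0.$$

Up to normalization, the sum is the influence function that SMJ derive for the iterated estimator with $R_0$ known. Thus the over-specified factor space contains a first-order copy of that estimator. Here the factors may exceed the noise level by a margin that grows arbitrarily slowly. The conclusion covers all but a vanishing share of periods, whereas that of SMJ covers each period.

The stopping condition is soon met, because the total decrease of $V$ is at most $\tau+\xi^2=O_P(n)$.

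## 3 The Number of Factors and the Missing Values

### 3.1 Determining the number of factors

Theorems 2.2 and 2.5 allow the number of columns of $\hat F$ to depend on the panel. Over-selection is therefore harmless for those conclusions. In particular, they do not need Assumption A.7 of SMJ, which serves to prevent over-selection by cross validation. When $R_0$ itself is wanted, the penalized criterion of Bai and Ng (2002) extends as follows.

**Theorem 3.1** *For $r=0,\dots,R$, let $M_r$ be any matrix of rank at most $r$, and suppose $V(M_{R_0})\le V(C)+\tau$. If*

$$\xi^2+\tau<p<\tfrac12\kappa_{R_0}\theta^2-2\xi^2-\tau,$$

*then $R_0$ is the unique minimizer of $V(M_r)+rp$.*

Suppose $\xi^2+\tau=O_P(n)$ and $\kappa_{R_0}$ is bounded away from zero. Then selection is consistent whenever $p/n\to\infty$ and $p/\theta^2\to0$. No global minimization is required.

### 3.2 Imputation

If $R>R_0$, adding any number to one missing cell of $C$ produces a $0$-fit. Imputation therefore needs a further condition. For a subspace $U\subset\mathbb R^T$, define

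$$\rho(U)=\min_i\ \min_{u\in U,\ \|u\|=1}\ \sum_{t\in\Omega_i}u_t^2,\qquad\rho(\{0\})=1.$$

Let $\rho=\rho(\mathrm{col}(F))$. When $F$ has full column rank, $\rho>0$ is needed to identify the loadings even if $F$ is known. The sample version $\hat\rho=\rho(\mathrm{col}(\hat F))$ is observable.

**Theorem 3.2** *Suppose $\kappa>0$ and $\rho>0$.*

*(i) Every $\tau$-fit with $\hat\rho>0$ satisfies $\|M-C\|\le3(2\xi+\sqrt\tau)/\sqrt{\kappa\hat\rho}$.*

*(ii) Suppose $R=R_0$, $\theta>0$ and $2\xi+\sqrt\tau\le\theta\sqrt{\kappa\rho}/4$. Then every $\tau$-fit has $\hat\rho\ge\rho/4$, and the unconstrained least squares problem has a solution.*

*(iii) Let $\hat F$ have at most $R$ columns, let $\delta=\max(\xi,\|Q_{\hat F}C\|)$, and let $0<\rho_0\le\rho/4$. Among the subspaces $U\subset\mathrm{col}(\hat F)$ with $\rho(U)\ge\rho_0$, choose one whose fit $\tilde M$ with least squares loadings has the smallest loss. Then*

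$$\|\tilde M-C\|\le\frac{21\sqrt R\,\delta}{\sqrt{\kappa\rho\rho_0}}.$$

The search in (iii) is over subspaces of a space of dimension at most $R$. Apply it to the output of Algorithm 1, under Assumption A.1 with $\mathcal G=\{G\}$ and with $\kappa$ and $\rho_0$ bounded away from zero. This gives

$$(NT)^{-1}\|\tilde M-C\|^2=O_P(N^{-1}+T^{-1}),$$

without knowledge of $R_0$ and without any condition on the strength of the factors.

## 4 Conclusion

The overlap of order $R+1$ is the exact worst-case constant linking the fit on the observed cells to the error in an $R$-dimensional factor space. When it is bounded away from zero and the errors are sub-Gaussian, least squares and suitably started EM estimate that space at the complete-panel rate.

Three limitations remain. Positive overlap excludes rotating panels in which no series spans the sample. For general patterns, our noise bound uses sub-Gaussian tails, whereas SMJ use finite moments. Finally, the expansion of the over-specified factors is proved only under random missing and only for most periods.

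## APPENDIX

Throughout, $Z=G\circ\varepsilon$. By the definition of $\xi$, $|\langle Z,\Delta\rangle|\le\xi\|G\circ\Delta\|$ whenever $\mathrm{rank}(\Delta)\le2R$. Taking $\Delta$ of rank one gives $\|Z\|_{\rm sp}\le\xi$.

## A Proofs of the main results in Section 2

The proof of Theorem 2.1 rests on the following lemma. It holds with any $0\le r<T$ in place of $R$ and $\kappa_{r+1}$ in place of $\kappa$.

**Lemma A.1** *Let $\|\omega\|=1$.*

*(i) $0\le\Gamma(\omega)\le I$ and $\mathrm{tr}\,\Gamma(\omega)=R$.*

*(ii) $Y\mapsto D(\omega,Y)$ is a seminorm, and $D(\omega,Y)\le\|G\circ Y\|$.*

*(iii) $D(\omega,C)^2\ge\kappa\,\mathrm{tr}\{C'(I-\Gamma(\omega))C\}$.*

*(iv) Let $U$ be $T\times R$ with orthonormal columns, and let $\omega_I=\det U_I$, where $U_I$ consists of the rows in $I$. Then $\|\omega\|=1$, $\Gamma(\omega)=P_U$, and $D(\omega,Y)=0$ whenever $\mathrm{col}(Y)\subset\mathrm{col}(U)$.*

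**Proof.** (i) For a coordinate vector $e_t$ we have $\|e_t\wedge\omega\|^2=\sum_{I\not\ni t}\omega_I^2\le1$. Orthogonal maps act isometrically on exterior powers and preserve the exterior product. Hence $\|y\wedge\omega\|\le\|y\|$ for every $y$, which gives $0\le\Gamma(\omega)\le I$. Also $\sum_t\|e_t\wedge\omega\|^2=T-R$, which gives the trace.

(ii) $D(\omega,Y)$ is the Euclidean norm of a linear function of $Y$. Let $g_i$ be the $i$th column of $G$. If $J\subset\Omega_i$, then $(y_i\wedge\omega)_J=((g_i\circ y_i)\wedge\omega)_J$. Therefore

$$D(\omega,Y)^2\le\sum_i\|(g_i\circ y_i)\wedge\omega\|^2\le\|G\circ Y\|^2.$$

(iii) The $i$th column of $C$ is $c_i=F(\Lambda'\Lambda)^{1/2}\bar\lambda_i$. Thus $(c_i\wedge\omega)_J=a_J'\bar\lambda_i$ for a vector $a_J$ that does not depend on $i$. Exchanging the order of summation,

$$D(\omega,C)^2=\sum_J\sum_{i:J\subset\Omega_i}(a_J'\bar\lambda_i)^2\ge\kappa\sum_J\|a_J\|^2=\kappa\sum_J\sum_{i=1}^N(a_J'\bar\lambda_i)^2=\kappa\sum_i\|c_i\wedge\omega\|^2.$$

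The last sum is the stated trace.

(iv) By cofactor expansion, $(y\wedge\omega)_J$ is the minor of $(y,U)$ on the rows $J$. The Cauchy–Binet formula gives $\|\omega\|^2=\det(U'U)=1$ and

$$\|y\wedge\omega\|^2=\det\{(y,U)'(y,U)\}=\|Q_Uy\|^2.$$

The remaining claims follow. ■

**Proof of Theorem 2.1.** (i) By monotonicity of the overlap we may assume $\mathrm{rank}(\hat F)=r$. Let $\omega$ list the minors of an orthonormal basis of $\mathrm{col}(\hat F)$. Then $D(\omega,M)=0$, and Lemma A.1 gives

$$\sqrt{\kappa_{r+1}}\,\|Q_{\hat F}C\|\le D(\omega,C)\le D(\omega,C-M)\le\|G\circ(M-C)\|.$$

(ii) Let $J$ attain the minimum that defines $\kappa$, and let $w$ be a corresponding unit eigenvector. Complete it to an orthogonal matrix $(w,W)$. Let $f$ be the indicator vector of $J$. Let $\hat F$ span the vectors that are supported on $J$ and sum to zero, a space of dimension $R$. Choose $F_2$ with $R_0-1$ linearly independent columns in this space, and set

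$$C=(fw'+F_2W')\bar\Lambda'.$$

The corresponding $F$ has rank $R_0$, and $\|Q_{\hat F}C\|^2=\|f\|^2=R+1$.

If $J\subset\Omega_i$, let the $i$th column of $M$ be $F_2W'\bar\lambda_i$. Otherwise pick $t(i)\in J\setminus\Omega_i$ and let it be

$$F_2W'\bar\lambda_i+(w'\bar\lambda_i)\{f-(R+1)e_{t(i)}\}.$$

All columns lie in $\mathrm{col}(\hat F)$, and those of the second kind agree with $C$ on the observed cells. Hence

$$\|G\circ(M-C)\|^2=(R+1)\sum_{i:J\subset\Omega_i}(w'\bar\lambda_i)^2=(R+1)\kappa.$$

The final assertion follows from (i) and (ii), because $Q_{\hat F}C=0$ if and only if $Q_{\hat F}F=0$. ■

Theorem 2.2 requires two more lemmas.

**Lemma A.2** *Let $\mathrm{rank}(M)\le R$ and $e=\|G\circ(M-C)\|$.*

*(i) $e^2-2\xi e\le V(M)-V(C)\le e^2+2\xi e$. In particular, $V(M)\ge V(C)-\xi^2$.*

*(ii) A $\tau$-fit has $e\le\xi+\sqrt{\xi^2+\tau}\le2\xi+\sqrt\tau$.*

*(iii) If $\hat F$ has at most $R$ columns and $\|Q_{\hat F}C\|\le\delta$, its least squares loadings give a $(\delta^2+2\xi\delta)$-fit. Every $(\delta^2+2\xi\delta)$-fit has $e\le2\xi+\delta$.*

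**Proof.** Part (i) follows from $V(M)-V(C)=e^2-2\langle Z,M-C\rangle$. Solving the quadratic inequality gives (ii). The fit with least squares loadings has loss at most $V(P_{\hat F}C)$, so (iii) follows from (i) and (ii). ■

**Lemma A.3** *Fix $G$, and put $d=2R(N+T)$. Let $\mathcal S$ be the set of unit-norm matrices of the form $G\circ\Delta$ with $\mathrm{rank}(\Delta)\le2R$. For $0<\eta\le2$, an $\eta$-separated subset of $\mathcal S$ has at most $(300/\eta)^{2d}$ elements.*

**Proof.** Warren's (1968) theorem states that $m\ge d$ real polynomials of degree at most $k$ in $d$ variables produce at most $(4ekm/d)^d$ sign vectors in $\{-1,1\}^m$, where $e$ is Euler's number.

Let $A_1,\dots,A_L\in\mathcal S$ be $\eta$-separated, and set $m=\max\{d,\lceil2\pi\eta^{-1}\log L\rceil\}$. Draw independent standard Gaussian matrices $\Xi_1,\dots,\Xi_m$. For $a\ne b$, the signs of $\langle\Xi_j,A_a\rangle$ and $\langle\Xi_j,A_b\rangle$ differ with probability equal to the angle between $A_a$ and $A_b$ divided by $\pi$. This is at least $\eta/\pi$. The probability that some pair has identical sign vectors is thus at most

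$$\tfrac12L^2\exp(-m\eta/\pi)\le\tfrac12.$$

Fix a draw for which the $L$ sign vectors are distinct and have no zero entries.

Write $\Delta=AB'$, where $A$ and $B$ have $2R$ columns. Each $\langle\Xi_j,G\circ(AB')\rangle$ is a quadratic polynomial in $d$ variables. Therefore $L\le(8em/d)^d$. With $z=d^{-1}\log L$,

$$e^z\le8e(1+2\pi z/\eta)\le\frac{32\pi e}{\eta}(1+z/2)\le\frac{300}{\eta}e^{z/2}.$$

Hence $z\le2\log(300/\eta)$. ■

**Proof of Theorem 2.2.** Part (i) combines Theorem 2.1(i) and Lemma A.2(ii).

For (ii), condition on $\mathcal G$ and fix a pattern in it. The process $A\mapsto\langle\varepsilon,A\rangle$ has sub-Gaussian increments with scale $\sigma\|A-\tilde A\|$. The set $\mathcal S$ is symmetric and has diameter at most $2$. By Dudley's inequality in tail form (Vershynin (2018, Theorem 8.1.6)) and Lemma A.3, the supremum of the process over $\mathcal S$ is at most

$$K_1\sigma\Big(\int_0^2\sqrt{2d\log(300/\eta)}\,d\eta+u\Big)\le K_2\sigma(\sqrt d+u)$$

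with probability at least $1-2\exp(-u^2)$. Take $u^2=x+\log|\mathcal G|$ and apply a union bound over $\mathcal G$.

For (iii), let $\varepsilon_j$ and $\Delta_j$ be the restrictions to the $j$th submatrix. Then $\langle\varepsilon_j,\Delta_j\rangle\le\sqrt{2R}\,\|\varepsilon\|_{\rm sp}\|\Delta_j\|$. Sum over $j$ and apply the Cauchy–Schwarz inequality. ■

**Proof of Theorem 2.3.** Let $\delta_j=\|(I-P_j)C\|$. Fix a round $j$, and write $P=P_{j-1}$, $Q=I-P$, $Y=Y_j$, $\Delta=Y-C$ and $e=\|G\circ\Delta\|$. The minimum in step (a) exists, because profiling out $PY$ by least squares leaves a continuous and coercive function of $QY$.

*Step (a).* Comparing the objective at $Y$ and at $C$ gives

$$e^2\le2\langle Z,\Delta\rangle+2\psi(\|QC\|_*-\|QY\|_*).$$

Since $P\Delta$ has rank at most $R$,

$$\langle Z,P\Delta\rangle\le\xi\|G\circ(P\Delta)\|\le\xi(e+\|Q\Delta\|_*).$$

Also $\langle Z,Q\Delta\rangle\le\xi\|Q\Delta\|_*$. Using $\|Q\Delta\|_*\le\|QY\|_*+\|QC\|_*$ and $2\xi\le\psi$, we get $e^2\le\psi e+4\psi\|QC\|_*$. Therefore

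$$e^2\le\psi^2+8\psi\sqrt R\,\delta_{j-1}. \tag{A.1}$$

*Steps (b) and (c).* Let $\omega^0$ list the minors of an orthonormal basis of an $R$-dimensional space that contains $\mathrm{col}(C)$. Then $D(\omega^0,C)=0$. By Lemma A.1(ii) and the choice of $\omega_j$,

$$D(\omega_j,C)\le D(\omega_j,Y)+e\le D(\omega^0,Y)+e\le2e.$$

By Lemma A.1(i), the $(R+1)$th largest eigenvalue of $\Gamma(\omega_j)$ is at most $R/(R+1)$. Hence $I-P_j\le(R+1)(I-\Gamma(\omega_j))$. Lemma A.1(iii) now gives

$$\delta_j^2\le4(R+1)e^2/\kappa. \tag{A.2}$$

*The recursion.* Put $a=\delta_*/2\ge\psi$ and $x_j=\max(1,\delta_j/a)$. By (A.1) and (A.2),

$$\delta_j^2\le36(R+1)\sqrt R\,\psi\,a\,x_{j-1}/\kappa=a^2x_{j-1}.$$

Thus $x_j\le\sqrt{x_{j-1}}$. Since $x_0\le4+\|C\|/\psi$, the choice of $k$ gives $x_k\le2$, that is, $\delta_k\le\delta_*$.

By Lemma A.2(iii) and $2\xi\le\delta_*$, the output is a $2\delta_*^2$-fit. By (2.1), so is every EM iterate. Theorem 2.2(i) and $2\xi+\sqrt2\,\delta_*\le2\delta_*$ complete the proof. ■

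**Proof of Proposition 2.4.** (i) Let $X_B$ and $C_B$ consist of the columns in $B$. Let $\Delta$ be $P_{\hat F}X_B-C_B$ padded with zero columns. It has rank at most $2R$ and is supported on observed cells. Optimality of principal components gives $\|\Delta\|^2\le2\langle Z,\Delta\rangle\le2\xi\|\Delta\|$. Hence

$$\kappa(B)\|Q_{\hat F}C\|^2\le\|Q_{\hat F}C_B\|^2\le\|\Delta\|^2\le4\xi^2.$$

Now apply Lemma A.2(iii).

(ii) A $T\times N$ matrix with independent, centered and bounded entries has spectral norm $O_P(\sqrt n)$ (Vershynin (2018, Theorem 4.4.5)). Also $\tilde q-q=O_P((NT)^{-1/2})$. Thus

$$\|G\circ X/\tilde q-C\|_{\rm sp}\le\tilde q^{-1}\{\|(G-q\mathbf 1)\circ C\|_{\rm sp}+|q-\tilde q|\,\|C\|+\xi\}=O_P(\sqrt n).$$

The truncation $M$ is within twice this distance of $C$, and $\mathrm{rank}(M-C)\le2R$. Hence $\|M-C\|=O_P(\sqrt n)$, and Lemma A.2(i) applies.

(iii) Let $M=\hat F\hat\Lambda'$ and $e=\|G\circ(M-C)\|$. The normal equations say that $\hat F'E=0$. Since $G\circ(M-C)=Z-E$,

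$$e^2=\langle Z,M-C\rangle+\langle E,Q_{\hat F}C\rangle\le\xi e+\sqrt{R_0}\,\|E\|_{\rm sp}\|Q_{\hat F}C\|.$$

Theorem 2.1 gives $\|Q_{\hat F}C\|\le e/\sqrt\kappa$, so $e\le\xi+\sqrt{R_0/\kappa}\,\|E\|_{\rm sp}$. This proves the upper bound. For the lower bound, Lemma A.2(iii) gives $\|E\|_{\rm sp}\le\xi+e\le3\xi+\|Q_{\hat F}C\|$. ■

**Proof of Theorem 2.5.** Stack the observations in rows, and write $P=P_{\hat F}$ and $Q=I-P$. By Theorem 2.2(i) and (2.3), $\|QF\|=o_P(T^{1/4})$.

Conditionally on the panel, $P$ is nonrandom and has rank at most $R$. Computing second moments shows that $\|Pw\|$ and $\|Pv\|$ are $O_P(1)$, and that $w'QF$ and $F'Qv$ are $O_P(\|QF\|)$. Therefore

$$z'Q(F\alpha+v)=w'v-w'Pv+w'QF\alpha+\gamma'F'Qv+\gamma'F'QF\alpha=w'v+o_P(\sqrt T).$$

Moreover, $\tilde z=Qz$ satisfies $\|\tilde z-w\|=o_P(T^{1/4})$, so $z'Qz/T\xrightarrow{P}\Sigma_w$. The limit distribution follows from $\hat\beta-\beta=(z'Qz)^{-1}z'Q(F\alpha+v)$.

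The residual vector is $\hat v=v-Pv+QF\alpha-\tilde z(\hat\beta-\beta)$, so $\|\hat v-v\|=o_P(T^{1/4})$. Consequently

$$\frac1T\sum_t\big(\|\tilde z_t-w_t\|^4+|\hat v_t-v_t|^4\big)=o_P(1).$$

Hölder's inequality and the law of large numbers give $T^{-1}\sum_t\tilde z_t\tilde z_t'\hat v_t^2\xrightarrow{P}\Phi$. ■

The fit in Theorem 2.6 may be very large in missing cells. The next lemma controls it outside a few rows and columns.

**Lemma A.4** *Suppose Assumption A.3(i) holds and $N/T$ is bounded away from zero and infinity. Let $s=\lceil\sqrt n\rceil$. With probability approaching one, the following holds for all $\Delta$ of rank at most $2R$. One can set at most $\lceil\log^2n\rceil$ rows and $2Rs$ columns to zero so that the resulting matrix $\Delta^\circ$ satisfies*

$$\|\Delta^\circ\|^2\le4Rq^{-2R}(N/s)\,\|G\circ\Delta\|^2.$$

**Proof.** Given disjoint sets $B_1,\dots,B_s$ of at most $2R$ columns each, call a row *good* if it is fully observed on at least $q^{2R}s/2$ of them. An empty set counts as fully observed.

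For fixed sets, Chernoff's bound shows that a row fails to be good with probability at most $\exp(-q^{2R}s/8)$, independently across rows. Put $b=\lceil\log^2n\rceil$. The probability that $b$ rows fail for some choice of sets is at most

$$(N+1)^{2Rs}\,T^b\exp(-bq^{2R}s/8)\to0.$$

Given $\Delta$, choose $B_1,\dots,B_s$ in turn. Among the columns not yet chosen, let $B_j$ index a basis of their span with the largest Gram determinant. By Cramer's rule, each column outside $\bigcup_jB_j$ is a combination of the columns in any one $B_j$, with coefficients in $[-1,1]$. For such a column $i$ and every $t$ and $j$,

$$\Delta_{it}^2\le2R\sum_{h\in B_j}\Delta_{ht}^2.$$

If row $t$ is good, average this inequality over the sets on which it is fully observed:

$$\Delta_{it}^2\le4Rq^{-2R}s^{-1}\sum_hg_{ht}\Delta_{ht}^2.$$

Summing over the good rows and the columns outside $\bigcup_jB_j$ proves the claim. ■

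**Proof of Theorem 2.6.** Write $M^{(\ell)}=\hat F\hat\Lambda'$, $\Delta=M^{(\ell)}-C$ and $E=Z-G\circ\Delta$. By Theorem 2.2(ii) and Lemma A.2, the quantities $\xi$, $\|G\circ\Delta\|$ and $\|E\|_{\rm sp}$ are $O_P(\sqrt n)$.

*Step 1: the residuals are nearly orthogonal to the true loadings.* By (2.2) and Assumption A.3(iii), the transposed panel has overlap at least $q^{R+1}/2$ with probability approaching one. Theorem 2.1 for that panel gives

$$\|Q_{\hat\Lambda}\bar\Lambda\|\le\theta^{-1}\|Q_{\hat\Lambda}C'\|=O_P(\sqrt n/\theta)=o_P(1).$$

Principal components satisfy $(\hat X^{(\ell)}-M^{(\ell)})P_{\hat\Lambda}=0$, and

$$\hat X^{(\ell)}-M^{(\ell)}=E+(\mathbf 1-G)\circ(M^{(\ell-1)}-M^{(\ell)}).$$

By (2.1), $\|EP_{\hat\Lambda}\|^2\le V(M^{(\ell-1)})-V(M^{(\ell)})=o_P(n)$. Therefore

$$\|E\bar\Lambda\|\le\|EP_{\hat\Lambda}\|+\|E\|_{\rm sp}\|Q_{\hat\Lambda}\bar\Lambda\|=o_P(\sqrt n).$$

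*Step 2: removing the indicators.* Apply Lemma A.4 to $\Delta$, so that $\|\Delta^\circ\|_*=O_P(n/\sqrt s)$. Let $L$ be $\bar\Lambda$ with the rows of the discarded series set to zero, and let $\mu=\max_i\|\bar\lambda_i\|^2$. Then $\|L-\bar\Lambda\|^2\le2Rs\mu=o(1)$. By Step 1,

$$\|(G\circ\Delta)L-Z\bar\Lambda\|=o_P(\sqrt n). \tag{A.3}$$

On the retained rows, $(G\circ\Delta)L=q\Delta L+A$, where $A=\{(G-q\mathbf 1)\circ\Delta^\circ\}\bar\Lambda$. Let $\Delta^\circ=\sum_kd_ku_kv_k'$ be a singular value decomposition. Then

$$A=\sum_kd_k\,\mathrm{diag}(u_k)(G-q\mathbf 1)\,\mathrm{diag}(v_k)\bar\Lambda.$$

By the Cauchy–Schwarz inequality, the sum of the row norms of $A$ is at most

$$\|\Delta^\circ\|_*\,\|G-q\mathbf 1\|_{\rm sp}\sqrt\mu=O_P\big(n\sqrt{n\mu/s}\big)=o_P(n).$$

Together with (A.3), this shows that the norms of the retained rows of $\Delta L-q^{-1}Z\bar\Lambda$ sum to $o_P(n)$.

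*Step 3: the rotation.* We have $CL=F(\Lambda'\Lambda)^{1/2}L'L$ and $L'L=I+o(1)$. Set $H=\hat\Lambda'L(L'L)^{-1}(\Lambda'\Lambda)^{-1/2}$. Then

$$(\hat FH-F)(\Lambda'\Lambda)^{1/2}=\Delta L(L'L)^{-1}.$$

Since $\|Z\bar\Lambda\|=O_P(\sqrt n)$, the conclusion of Step 2 also holds with $\Delta L(L'L)^{-1}$ in place of $\Delta L$. Hence only $o_P(T)$ retained rows have a remainder larger than $\eta$. At most $\lceil\log^2n\rceil$ rows were discarded. ■

## B Proofs of the main results in Section 3

**Proof of Theorem 3.1.** If $r>R_0$, Lemma A.2(i) gives $V(M_r)-V(M_{R_0})\ge-\xi^2-\tau>-p$.

If $r<R_0$, let $e=\|G\circ(M_r-C)\|$. Theorem 2.1(i) and the Eckart–Young theorem give $e^2\ge\kappa_{R_0}(R_0-r)\theta^2$. Since $e^2-2\xi e\ge e^2/2-2\xi^2$,

$$V(M_r)-V(M_{R_0})\ge(R_0-r)\big(\tfrac12\kappa_{R_0}\theta^2-2\xi^2-\tau\big)>(R_0-r)p.$$

In both cases the criterion at $r$ exceeds its value at $R_0$. ■

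For Theorem 3.2 we use the following observation.

**Lemma B.1** *Let $A$ have orthonormal columns in $\mathrm{col}(F)$. If $\|Q_{\hat F}A\|_{\rm sp}\le\sqrt\rho/4$, then $U=\mathrm{col}(P_{\hat F}A)$ has the same dimension as $\mathrm{col}(A)$, and $\rho(U)\ge\rho/4$.*

**Proof.** The dimensions agree because $\|Q_{\hat F}A\|_{\rm sp}<1$. The projections of $A$ on $U$ and on $\mathrm{col}(\hat F)$ coincide. Thus the largest principal angle between $U$ and $\mathrm{col}(A)$ has sine at most $\sqrt\rho/4$. A unit vector $u\in U$ therefore has $\|Q_Au\|\le\sqrt\rho/4$ and $\|P_Au\|\ge3/4$. For each $i$,

$$\|g_i\circ u\|\ge\sqrt\rho\,\|P_Au\|-\|Q_Au\|\ge\sqrt\rho/2.\qquad■$$

**Proof of Theorem 3.2.** (i) Let $\Delta=M-C$, $e=\|G\circ\Delta\|$, $P=P_{\hat F}$ and $Q=I-P$. Then $Q\Delta=-QC$. Applying the definition of $\hat\rho$ to each column,

$$\sqrt{\hat\rho}\,\|P\Delta\|\le\|G\circ(P\Delta)\|\le e+\|QC\|.$$

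Theorem 2.1 gives $\|QC\|\le e/\sqrt\kappa$. Hence

$$\|\Delta\|\le3e/\sqrt{\kappa\hat\rho}, \tag{B.1}$$

and Lemma A.2(ii) bounds $e$.

(ii) Theorem 2.2(i) gives $\|Q\bar F\|_{\rm sp}\le\|QC\|/\theta\le\sqrt\rho/4$. Apply Lemma B.1 with $A=\bar F$. Since $R=R_0$, we have $U=\mathrm{col}(\hat F)$, so $\hat\rho\ge\rho/4$. By (i), the set of matrices of rank at most $R_0$ with $V(M)\le V(C)$ is bounded. It is also closed and nonempty, so the minimum is attained.

(iii) The feasible subspaces of each dimension form a compact set on which the least squares loss is continuous. The zero subspace is feasible, so $\tilde M$ exists.

Write $C=C_1+C_2$, where $C_1$ collects the singular components with singular values above $4\delta/\sqrt\rho$. Let $A$ hold the left singular vectors of $C_1$. Since $\|QC_1\|\le\|QC\|\le\delta$, we have $\|QA\|_{\rm sp}\le\sqrt\rho/4$. By Lemma B.1, $U=\mathrm{col}(PA)$ is feasible, with $U=\{0\}$ if $C_1=0$.

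The distance from $C$ to its projection on $U$ is at most

$$\|QC_1\|+\|C_2\|\le5\delta\sqrt{R/\rho}.$$

The loss of $\tilde M$ is no larger than that of the least squares fit on $U$. Lemma A.2(iii) therefore gives $\|G\circ(\tilde M-C)\|\le7\delta\sqrt{R/\rho}$. Apply (B.1) to $\tilde M$, with $\rho_0$ in place of $\hat\rho$. ■
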